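# How Many Subgoals Must an Option See? Tight Bounds for Integrator Dynamics with Small Subgoal Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what hierarchical reinforcement learning loses when subgoal regions constrain a robot's position but not its velocity. In our model, a robot with bounded $k$-th derivative ($k\ge2$) moves in continuous time in dimension at least two, with no obstacles or speed limit. It must visit in order up to $n$ balls whose consecutive centers are between $1$ and $\Lambda$ apart. It has one option per ball, which may depend on the past and on the next $w$ balls. For balls of radius at most $c_0(n\Lambda)^{1-k}$, we prove that the best achievable worst-case ratio to the optimal travel time is $\Theta(\min\{n^{1-1/k},\Lambda^{1-w/k}\})$ if $w<k$, and $\Theta(1)$ if $w\ge k$. Constants depend only on $k$ and the dimension. For such balls and $w<k$, a planner that knows the whole task needs polynomially many options per ball (in $\Lambda$) to keep the ratio constant for all $n$, and polynomially many suffice. Finally, for deterministic options, one per ball, and $\Lambda\ge2$, we show that no fixed lookahead keeps the ratio bounded if the radius is of larger order as $n$ grows.

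## 1 INTRODUCTION

A common way to solve a long control task is to mark subgoals, train a low-level policy for each move between subgoals, and plan over these moves. Jothimurugan et al. (2021) formalize this approach as *abstract value iteration*. The user supplies a graph of *subgoal regions*, and one *option* is trained for each edge. For deterministic goal-reaching problems, they prove that the resulting policy is nearly optimal under two conditions: the regions are bottlenecks, and each option behaves almost identically from all states of a region.

A key difficulty is that these conditions conflict when the robot has inertia. A natural bottleneck constrains only the position, as the regions in their ant experiments do. It then contains states with very different velocities, however small it is. Requiring the robot to stop in each region makes the states alike, but a fast trajectory does not stop. We ask what guarantee survives if we keep the bottlenecks and give up the similarity condition.

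We answer this question for a robot that controls the $k$-th derivative of its position, in continuous time and with no obstacles or speed limit. The cases $k=2,3,4$ correspond to bounded acceleration, jerk and snap. The robot must visit up to $n$ balls of radius $r$ in order, and consecutive centers are between $1$ and $\Lambda$ apart. An option has *lookahead* $w$ if it is constructed from its target, the $w-1$ subgoals after the target, and the past. The options of abstract value iteration have lookahead one. We measure performance by the *stretch*, which is the worst-case ratio of the travel time to the optimal travel time.

Our main result concerns dimension at least two, radius $r\le c_0(n\Lambda)^{1-k}$, and one option per edge. The smallest achievable stretch is

$$
\Theta\big(\min\{n^{1-1/k},\ \Lambda^{1-w/k}\}\big)\quad\text{if } w<k,\qquad\qquad \Theta(1)\quad\text{if } w\ge k .
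$$

Stopping at every subgoal has stretch $O(n^{1-1/k})$. Thus, when subgoals are spaced unevenly enough, options that see $k-1$ subgoals improve on stopping by at most a constant factor in the worst case, however they are trained. Options that see $k$ subgoals are within a constant factor of optimal.

We prove three further results in this model. First, options that minimize the time to the next region can have stretch exponential in $n$ when $k\ge3$, although they are optimal for the training objectives of abstract value iteration. Second, for the same small radii, extra options can replace lookahead, but their number per edge must be polynomial in $\Lambda$. Third, the condition on $r$ cannot be relaxed. If $\Lambda\ge2$ and both $n$ and $r(n\Lambda)^{k-1}$ tend to infinity, then deterministic options, one per edge, have unbounded stretch for every fixed lookahead.

**Illustrative example.** Let $k=2$, and place $M$ pairs of point subgoals along a line at intervals of $\Lambda\ge M$. The second point of each pair is one unit beyond the first and is shifted sideways by an unknown amount of order $1/M$. A robot that knows the shifts tilts its heading slightly before each pair. It keeps accelerating and finishes in time $O(\sqrt{M\Lambda})$.

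An option that sees only the first point of a pair cannot know the right tilt. At speed $v$, the robot has time $1/v$ to react and can move sideways by about $1/v^2$. So it must slow to $v=O(\sqrt M)$ or miss the second point, and the course takes time of order $M\sqrt\Lambda$.

**Related work.** Options were introduced by Sutton et al. (1999), and it is well known that optimal solutions of subtasks need not compose optimally (Dietterich, 2000). Hauskrecht et al. (1998) and Parr (1998) address this problem in finite MDPs by storing several local policies per region. Their grid bounds are exponential in the number of exit states, which is infinite here.

There has been empirical work on preparing for later subgoals (Chenu et al., 2022; You et al., 2026). In particular, Serris et al. (2025) find that conditioning on the next two goals works well on several tasks, including one with a force-controlled point mass. They caution that two goals may be too few in more complex cases. Our results give the exact number needed for integrator dynamics and small regions.

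The closest theoretical work we know is that of Lee et al. (2000), on a curvature-constrained vehicle that visits points in order. They show that no online strategy has a bounded ratio. They also give constant-factor algorithms when the vehicle knows all the points, or the future points within a fixed distance. Our lower bound rests on the same obstacle, an arrival state that is wrong for the next point. However, their vehicle has fixed speed, whereas ours chooses its speed and builds momentum over many subgoals. We obtain matching bounds for every order $k$ and every number $w$ of visible subgoals. For bounded acceleration, Savla et al. (2009) study tours with a free visiting order and analyze the strategy of stopping at each point, and Bekos et al. (2018) study a discrete racing game with limited visibility.

We borrow three techniques. Blending local interpolating polynomials goes back to Favard (1940) and de Boor (1975), who assume that the visiting times are given. Our main task in the upper bound is to choose these times online and to compare the result with the best possible timing. For the comparison, we adapt the use of Rolle's theorem in work on roots of smooth functions (see Ghisi and Gobbino, 2013). Finally, a planner's choice among options is a form of advice (Emek et al., 2011), and we handle it by the usual union bound over advice strings.

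## 2 PROBLEM FORMULATION

**Background.** In the framework of Jothimurugan et al. (2021), subgoal regions are disjoint sets of states. A *subgoal transition* is an option that starts in one region and ends on entering another. For an edge $(\tilde s,\tilde s')$ in a deterministic problem, it is trained to maximize $\gamma^t$, where $\gamma$ is the discount factor and $t$ is the time to reach $\tilde s'$. Their robust algorithm (R-AVI) takes the supremum of this objective over $\tilde s$. Their alternating algorithm (A-AVI) averages it over a distribution built from the states in which earlier options arrive.

**Problem formulation.** Fix integers $k,d\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $k$ and $d$. The position $x(t)\in\mathbb R^d$ obeys

$$
x^{(k)}(t)=u(t),\qquad |u(t)|\le1,
$$

where the control $u$ is measurable and $|\cdot|$ is the Euclidean norm. The robot is *at rest* if $\dot x=\dots=x^{(k-1)}=0$.

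A *course* is a sequence of *checkpoints* $p_0,\dots,p_{n'}$, with $1\le n'\le n$, whose *legs* have lengths $\ell_i=|p_i-p_{i-1}|\in[1,\Lambda]$. Fix a radius $r\in[0,1/4]$. The robot starts at rest at $p_0$ at time $t_0=0$, and it *reaches* checkpoint $i$ at time

$$
t_i=\inf\{t\ge t_{i-1}:\ |x(t)-p_i|\le r\}.
$$

Its travel time is $t_{n'}$ and its return is $J=\gamma^{t_{n'}}$. We write $\mathrm{OPT}$ for the infimum of the travel time over all controls, and $J^*=\gamma^{\mathrm{OPT}}$.

This is a deterministic decision process with a sparse reward. Its state consists of $(x,\dot x,\dots,x^{(k-1)})$ and the index of the last checkpoint reached. The region $\tilde s_i$ is the set of states with index $i$ and $|x-p_i|\le r$. These regions are disjoint, and every successful trajectory visits them in order. Thus, the continuous-time versions of the determinism and bottleneck assumptions of Jothimurugan et al. (2021, Assumptions 2.2 and 3.3) hold. We drop their similarity assumption (Assumption 3.1).

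**Definition 2.1.** A *$(w,m)$-scheme* provides $m$ options for each leg $i$. Each option determines the control from time $t_{i-1}$ to time $t_i$. It is a deterministic function of the trajectory so far, the options used so far, and those of $p_0,\dots,p_{i+w-1}$ that exist. The scheme may also depend on $n,\Lambda,r$ and $\gamma$. A *plan* selects one option per leg. The *stretch* of the scheme is the supremum, over courses, of the travel time of the best plan divided by $\mathrm{OPT}$. We write $\sigma_{w,m}=\sigma_{w,m}(n,\Lambda,r)$ for the infimum of the stretch over all $(w,m)$-schemes.

The definition grants a perfect planner that knows the whole course. It allows any training method, provided that the options for leg $i$ are shared by all courses that agree up to $p_{i+w-1}$. In R-AVI and A-AVI, neither the training objective for leg $i$ nor the arrival distribution involves a checkpoint after $p_i$. Hence both yield $(1,1)$-schemes, as long as initialization and tie-breaking do not consult later checkpoints.

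## 3 LOWER BOUNDS

We first consider the options that abstract value iteration aims to learn, and then arbitrary schemes. All proofs are in Appendix A.

**Bound for greedy options.** The *greedy* option minimizes the time to the next region from every state. It therefore maximizes the training objectives of both R-AVI and A-AVI.

**Theorem 3.1.** *For every $r\in[0,1/4]$, there is a course with $n$ legs of length one on which the greedy options take time $\gtrsim\sqrt n\cdot\mathrm{OPT}$ if $k=2$, and $\gtrsim\frac{(k-1)^n}{n}\cdot\mathrm{OPT}$ if $k\ge3$.*

**Bound for short lookahead.** Better training removes the exponential loss, but a polynomial loss remains.

**Theorem 3.2.** *If $1\le w<k$ and $r\le(n\Lambda)^{1-k}$, then for every $m\ge1$,*

$$
\sigma_{w,m}\ \gtrsim\ \min\Big\{n^{1-1/k},\ \frac{\Lambda^{1-w/k}}{m^4}\Big\}.
$$

The proof draws the course from a distribution that does not depend on the scheme. Hence the bound also holds for the expected travel time of randomized schemes.

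**Bound for wider regions.** If the regions are wider, an optimal trajectory can graze them, and every fixed lookahead fails.

**Theorem 3.3.** *Let $w\ge1$, $\Lambda\ge2$ and $0<r\le1/4$. If $n$ is large enough in terms of $k$ and $w$, then*

$$
\sigma_{w,1}\ \gtrsim\ \min\Big\{n^{(k-1)/k^2},\ \frac{\big(r(n\Lambda)^{k-1}\big)^{1/k}}{w}\Big\}.
$$

**Implications.** The proof of Theorem 3.2 gives numbers $T_0$ and $\rho$, independent of the scheme, such that on the hard course $\mathrm{OPT}\le T_0$ and every plan takes time at least $\rho T_0$. Here $\rho$ has the order of the stated bound, whenever that bound exceeds a large enough constant. With $\gamma=\exp(-1/(\sqrt\rho\,T_0))$, we get

$$
J^*\ge e^{-1/\sqrt\rho}\qquad\text{and}\qquad J\le e^{-\sqrt\rho}.
$$

So the loss in return can be arbitrarily close to one, even when the regions are exact bottlenecks with a single position each. No method of training lookahead-one options removes the similarity assumption from the guarantee of Jothimurugan et al. (2021, Theorem 3.4).

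Those authors also mention splitting each region by heading, and observe that an exact split is infinite. A split into finitely many cells, made without regard to later checkpoints, gives a $(1,m)$-scheme. By Theorem 3.2, no fixed number of cells improves the worst-case order of the stretch.

## 4 ANCHORED SUBGOAL TRANSITIONS

Next, we construct options that match Theorem 3.2 for $m=1$. We may assume $w\le k$.

**Algorithm.** The robot moves in *phases*. A phase starts at rest at a checkpoint $p_a$, called its *anchor*. The robot visits the following checkpoints on a schedule in which its distance from the anchor grows like $t^k$. When a checkpoint does not fit the schedule, the robot comes to rest at the previous checkpoint, which becomes the new anchor.

**Step 1: scheduling.** For $j\ge0$, let

$$
y_j=p_{a+j}-p_a,\qquad \tau_j=|y_j|^{1/k},
$$

and put $\tau_j=0$ for $j<0$. Let $Q_j$ be the polynomial of degree less than $k$ that interpolates the data at the nodes $\tau_{j-k+1},\dots,\tau_j$. If the node $0$ occurs $\nu$ times, this means that $Q_j$ has a zero of order at least $\nu$ there. In particular, $Q_0=0$. Let $D_j$ be the $k$-th divided difference of the data at $\tau_{j-k},\dots,\tau_j$, with the same convention. Comparing zeros and leading coefficients gives

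$$
Q_j(\tau)-Q_{j-1}(\tau)=D_j\,(\tau_j-\tau_{j-k})\prod_{i=1}^{k-1}(\tau-\tau_{j-i}).\tag{1}
$$

The phase *accepts* checkpoints $a+j$, for $j=1,2,\dots$, as long as

$$
|y_j|-|y_{j-1}|\ge\tfrac12|y_j-y_{j-1}|\qquad\text{and}\qquad|D_j|\le B,\tag{2}
$$

where $B\ge1$ is the constant from Lemma A.5. The first test ensures $\tau_j>\tau_{j-1}$, so that $Q_j$ and $D_j$ are defined. Checkpoint $a+1$ is always accepted, since $|D_1|=1$.

**Step 2: steering.** Fix a smooth function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Summing over the accepted checkpoints, define

$$
Z(\tau)=\sum_{j\ge1}\phi\Big(\frac{\tau-\tau_{j-w}}{\tau_j-\tau_{j-w}}\Big)\big(Q_j(\tau)-Q_{j-1}(\tau)\big).\tag{3}
$$

The correction for a checkpoint begins only when that checkpoint is visible. At time $t$ of the phase, the robot is at $p_a+Z(t/S)$, where $S=C\Lambda^{1-w/k}$ for a large constant $C$. After the last accepted checkpoint, it brakes and returns to rest at that checkpoint.

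**Bound vs. the optimal policy.** The robot may restart many times and at high speed. We show that every trajectory, including an optimal one, needs enough time to pay for all these restarts.

**Theorem 4.1.** *There is a constant $c_0=c_0(k,d)\in(0,1/4]$ such that, for $1\le w\le k$ and $r\le c_0(n\Lambda)^{1-k}$, the anchored transitions form a $(w,1)$-scheme of stretch $\lesssim\Lambda^{1-w/k}$. For every $r\le1/4$, stopping at each checkpoint gives a $(1,1)$-scheme of stretch $\lesssim n^{1-1/k}$.*

Together with Theorem 3.2, this gives our main result.

**Corollary 4.2.** *If $r\le c_0(n\Lambda)^{1-k}$, then $\sigma_{w,1}\asymp\min\{n^{1-1/k},\Lambda^{1-w/k}\}$ for $w<k$, and $\sigma_{w,1}\asymp1$ for $w\ge k$.*

**Replacing lookahead with options.** The planner can also use its choice of option to pass on information about later checkpoints.

**Theorem 4.3.** *If $r\le c_0(n\Lambda)^{1-k}$, then $\sigma_{1,m}\lesssim1$ for some $m\lesssim\Lambda^{dk(k-1)}$.*

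Conversely, by Theorem 3.2, constant stretch for all $n$ with $w<k$ requires $m\gtrsim\Lambda^{(1-w/k)/4}$. The two exponents do not match.

**Implications.** For small regions in this model, each of three design choices allows constant stretch: (i) subgoals with comparable spacing, (ii) options that see $k$ subgoals, or (iii) polynomially many options per edge. With one option per edge, Theorem 3.3 shows that the regions do need to be small. Theorem 3.1 shows that even with equal spacing, the options should not be trained to arrive as early as possible.

## 5 CONCLUSIONS

We have determined the worst-case cost of limited lookahead, up to constants, for integrator dynamics and small position-only subgoal regions. The lookahead needed for constant stretch equals the order of the dynamics. Our upper bounds use free space for braking and assume exact dynamics, so they do not cover walls or noise. The exact dependence on $m$ and the exact stretch for wider regions remain open.

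## A Proofs of Theorems

A *curve* is a function with a Lipschitz $(k-1)$-th derivative. Bounds on highest derivatives hold almost everywhere. We fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$.

A trajectory that starts at rest satisfies $|x^{(j)}(t)|\le t^{k-j}$ for $1\le j\le k$. On leg $i$ it travels at least $\ell_i-2r\ge\ell_i/2$. Hence

$$
\sum_i\ell_i\le2\,\mathrm{OPT}^k.\tag{4}
$$

Also, $p+(p'-p)\phi(t/T)$ moves from rest at $p$ to rest at $p'$, and it obeys the control bound for some $T\asymp|p'-p|^{1/k}$.

### A.1 Proof of Theorem 3.1

Let the checkpoints alternate between two points at distance one. Stopping at each shows that $\mathrm{OPT}\lesssim n$.

Suppose a leg starts on the line through the two points, at distance $\ell\ge1/2$ from the target ball. Suppose also that each $x^{(j)}$, for $1\le j<k$, points along this line away from the target and has magnitude $a_j\ge0$. This holds for the first leg, with all $a_j=0$.

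The positions attainable after time $t$ form a ball of radius $t^k/k!$ around the position obtained with $u=0$. Therefore the minimum time is the first positive zero $t$ of

$$
f(t)=\ell+\sum_{j=1}^{k-1}\frac{a_jt^j}{j!}-\frac{t^k}{k!},
$$

and only constant full thrust toward the target attains it. On arrival, $x^{(j)}$ equals $a_j'=-f^{(j)}(t)$ times the thrust direction. Put $b_0=\ell$ and $b_i=a_it^i/i!$, so that $\sum_{i<k}b_i=t^k/k!$. Then

$$
\frac{a_j't^j}{j!}=\sum_{i=0}^{k-1}\Big[\binom kj-\binom ij\Big]b_i\ \ge\ (k-1)b_j .
$$

Thus $a_j'\ge(k-1)a_j\ge0$. The thrust direction points away from the following target, so our supposition holds for the next leg.

After the first leg, $a_{k-1}=(k!(1-r))^{1/k}\ge1$. After $n$ legs, $|x^{(k-1)}|\ge(k-1)^{n-1}$, so the total time is at least $(k-1)^{n-1}$. For $k=2$, we have $(a_1')^2=a_1^2+2\ell\ge a_1^2+1$, and the leg takes time $a_1+a_1'$. So leg $i$ takes time at least $\sqrt i$, and the total is $\gtrsim n^{3/2}$. ∎

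### A.2 Proof of Theorem 3.2

We first prove three lemmas that we also use for Theorem 3.3. Fix integers $w,R\ge1$ and a real number $G\ge8w$, and let

$$
M=8kR,\qquad L=(M+1)G .
$$

A *block course* lies in the plane of the first two coordinates and starts at the origin. For $b=1,\dots,M$, its $b$-th *block* consists of the consecutive checkpoints

$$
(bG,0),\ (bG+1,0),\ \dots,\ (bG+w-1,0),\ (bG+w,\xi_b),
$$

where $\xi_b\in[-1,1]$ is the *height* of the block. There may be further checkpoints on the first axis, before or between the blocks, which do not depend on the heights. Checkpoints are ordered by their first coordinate.

Let $I_b$ be the time interval from reaching the first checkpoint of block $b$ to reaching its last. Under a fixed plan of a scheme with lookahead $w$, the state at the start of $I_b$ is determined by $\xi_1,\dots,\xi_{b-1}$.

Given $h$ with $0<h\le(G/16)^{1/k}$, let

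$$
v=\frac{G}{8h}\ge2h^{k-1},\qquad \varepsilon=\Big(\frac{w+1}{v}\Big)^k,\qquad g_\pm(x)=x_1\pm x_2 .
$$

Block $b$ is *fast* if both $g_+(x(t))$ and $g_-(x(t))$ have derivative at least $v$ throughout $I_b$.

**Lemma A.1.** *If a trajectory finishes a block course by time $Rh$, then at least $M/4$ blocks are fast.*

*Proof.* Split the blocks into $2R$ groups of $4k$ consecutive blocks. At least $R$ groups are traversed in time at most $h$. Fix such a group and a sign, and write $g(t)=g_\pm(x(t))$. On the time interval of the group, Taylor's theorem gives a polynomial $q$ of degree at most $k-2$ with $|\dot g-q|\le\sqrt2\,h^{k-1}\le v$.

The part of this interval where $q<2v$ has at most $k-1$ components, and outside it $\dot g\ge v$. On a component we have $\dot g<3v$, so $g$ grows by at most $3vh=3G/8$ on any subinterval. However, from the end of one block to the start of the next, $g$ grows by at least $G-w-1-2\sqrt2\,r>G/2$. So each component meets at most one $I_b$.

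Counting both signs, at most $2(k-1)$ blocks of the group are not fast. Hence at least $2kR=M/4$ blocks are fast in total. ∎

**Lemma A.2.** *Suppose two trajectories start block $b$ in the same state and both pass it fast, with heights $\xi$ and $\xi'$ respectively. Then $|\xi-\xi'|\le2\varepsilon+3r$.*

*Proof.* Measure time from the start of the block. By symmetry, we may assume that the trajectories $x$ and $x'$ finish it at times $t\le t'$. On a fast block the first coordinate grows at rate at least $v$, so $t\le(w+2r)/v$. Thus $|x(t)-x'(t)|\le2t^k/k!\le\varepsilon$. Since $g_\pm$ increases along $x'$,

$$
g_\pm(x'(t'))\ \ge\ g_\pm(x'(t))\ \ge\ g_\pm(x(t))-\sqrt2\,\varepsilon .
$$

The points $x(t)$ and $x'(t')$ are within $r$ of $(bG+w,\xi)$ and $(bG+w,\xi')$ respectively. Therefore $\pm(\xi-\xi')\le\sqrt2\,\varepsilon+2\sqrt2\,r$. ∎

**Lemma A.3.** *Let $Y:[0,L]\to\mathbb R$ be smooth, with $Y(0)=0$ and $|Y^{(j)}|\lesssim L^{1-j}$ for $1\le j\le k$. If $|Y(z)-y|\le r$ for every checkpoint $(z,y)$ of a block course, then $\mathrm{OPT}\lesssim L^{1/k}$.*

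*Proof.* The curve $\Phi(\theta)=(\theta^k,\,Y(L\theta^k)/L)$ starts at rest and satisfies $|\Phi^{(k)}|\lesssim1$ on $[0,1]$. So $L\Phi(t/T)$ obeys the control bound for some $T\asymp L^{1/k}$. It reaches all checkpoints by time $T$. ∎

We now prove the theorem. Let $K=256m^{4k}$. We may assume that $\Lambda\ge8k$, $n\ge8k^2$ and $\Lambda^{k-w}\ge8K$. Otherwise the claimed bound is at most a constant, and it follows from $\sigma_{w,m}\ge1$. Set

$$
G=\Lambda,\qquad R=\Big\lfloor\frac{n}{8k^2}\Big\rfloor,\qquad \eta=G^{k-w}L^{1-k}\le1 .
$$

Take a block course with no further checkpoints, and draw the heights independently and uniformly from $\{0,\eta/K,\dots,(K-1)\eta/K\}$. The course has $(w+1)M\le kM\le n$ legs, all with lengths in $[1,\Lambda]$.

First, we bound the optimal time. Viewing $\binom zw$ as a polynomial in $z$, let

$$
Y(z)=\sum_{b=1}^M\xi_b\,\psi\Big(\frac{z-bG}{G}\Big)\binom{z-bG}{w}.
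$$

The terms have disjoint supports, and the graph of $Y$ contains every checkpoint. For $1\le j\le k$,

$$
|Y^{(j)}|\lesssim\eta\,G^{w-j}=G^{k-j}L^{1-k}\le L^{1-j}.
$$

By Lemma A.3, $\mathrm{OPT}\le T_0$ for some $T_0\asymp L^{1/k}$ that does not depend on the heights.

Next, let $h$ be the largest number with $h^k\le G/16$ and $\varepsilon\le\eta/(4K)$. Then

$$
h\asymp\min\{G^{1/k},\ G(\eta/K)^{1/k}\}.
$$

Since $L\le n\Lambda$, we have $r\le L^{1-k}\le\eta/(8K)$, and so $2\varepsilon+3r<\eta/K$.

Fix a scheme and a plan. By Lemma A.2, given $\xi_1,\dots,\xi_{b-1}$, at most one value of $\xi_b$ allows block $b$ to be fast. So any given $M/4$ blocks are all fast with probability at most $K^{-M/4}$. There are at most $2^M$ sets of blocks and at most $m^{kM}$ plans. The probability that some plan has $M/4$ fast blocks is therefore at most

$$
m^{kM}\,2^M\,K^{-M/4}=2^{-M}.
$$

Outside this event, Lemma A.1 shows that every plan takes time more than $Rh$. Since $L\asymp RG$, the stretch is at least

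$$
\rho=\frac{Rh}{T_0}\asymp\min\Big\{R^{1-1/k},\ \frac{G^{1-w/k}}{K^{1/k}}\Big\}\asymp\min\Big\{n^{1-1/k},\ \frac{\Lambda^{1-w/k}}{m^4}\Big\}.\qquad∎
$$

### A.3 Proof of Theorem 3.3

Let $R=\lfloor n^{1/k}\rfloor$, $M=8kR$, $N=\lfloor n/(2M)\rfloor$ and $G=\frac34N\Lambda$. For large $n$ we have $N\ge8w$. Then $G\ge8w$, $N\asymp n^{1-1/k}$ and $L\asymp n\Lambda$.

Take a block course with heights $\xi_b\in\{-2r,2r\}$. Using checkpoints on the axis, divide the gap before each block into $N$ legs of equal horizontal extent. This extent lies in $[\frac34\Lambda-\frac18,\frac34\Lambda]$. Since $2r\le1/2$ and $\Lambda\ge2$, all leg lengths lie in $[1,\Lambda]$. There are $M(N+w)\le n$ legs.

Let

$$
Y(z)=\sum_{b=1}^M\frac{\xi_b}{2}\,\psi\Big(\frac{z-bG}{G}\Big).
$$

Then $|Y|\le r$ and $Y(bG+w)=\xi_b/2$, so $Y$ is within $r$ of every checkpoint. Since $(M+1)^{k-1}\lesssim G$, we have $|Y^{(j)}|\lesssim G^{-j}\lesssim L^{1-j}$ for $1\le j\le k$. Lemma A.3 gives $\mathrm{OPT}\lesssim L^{1/k}$.

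Let $h$ be the largest number with $h^k\le G/16$ and $\varepsilon\le r/4$, so that $h\asymp\min\{G^{1/k},Gr^{1/k}/w\}$. Then $2\varepsilon+3r<4r$. A $(w,1)$-scheme has only one plan. By Lemma A.2, we can choose $\xi_1,\xi_2,\dots$ in turn so that no block is fast. By Lemma A.1, the travel time exceeds $Rh$. Finally,

$$
\frac{Rh}{L^{1/k}}\asymp\min\Big\{R^{1-1/k},\ \frac{(rL^{k-1})^{1/k}}{w}\Big\},
$$

which has the claimed order. ∎

### A.4 Proof of Theorem 4.1

By Hölder's inequality and (4), stopping at each checkpoint takes time

$$
\lesssim\sum_i\ell_i^{1/k}\le n^{1-1/k}\Big(\sum_i\ell_i\Big)^{1/k}\lesssim n^{1-1/k}\,\mathrm{OPT}.
$$

For the anchored transitions, we first bound the cost of one phase and then sum over the phases.

We use the standard fact that a $k$-th divided difference of a curve $F$, at nodes that are not all equal, is a weighted average of $F^{(k)}/k!$. In particular, if $F$ starts at rest at the origin and $F(\tau_j)=y_j$ for all $j$, then

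$$
|D_j|\le\|F^{(k)}\|_\infty .\tag{5}
$$

#### A.4.1 Cost of One Phase

**Lemma A.4.** *Let $1\le w\le k$. Consider any nodes $0=\tau_0<\dots<\tau_N$ and data $y_0=0,y_1,\dots,y_N$, with the conventions of Section 4. Suppose that $|D_j|\le\beta$ and $\tau_j-\tau_{j-k}\le\lambda(\tau_j-\tau_{j-1})$ for all $j\ge1$. Then the curve $Z$ in (3) starts at rest at the origin, and*

$$
Z(\tau_i)=y_i,\qquad |Z^{(k)}|\lesssim\beta\lambda^{k-w}.
$$

*Its restriction to $[0,\tau_i]$ depends only on the nodes and data with index at most $i+w-1$.*

*Proof.* The curve starts at rest at the origin because $\phi$ and all its derivatives vanish at $0$. The terms with $j\ge i+w$ vanish on $[0,\tau_i]$, which proves the last claim. At $\tau_i$, the terms with $i<j<i+w$ vanish by (1), and the terms with $j\le i$ sum to $Q_i(\tau_i)=y_i$.

The $k$-th derivative of term $j$ is supported on $[\tau_{j-w},\tau_j]$. Let $h$ be the length of this interval. On the interval, consider the $k$ scalar factors in (1). At least $w$ of them have magnitude at most $h$, and the others have magnitude at most $\lambda h$. So the term is $\lesssim\beta\lambda^{k-w}h^k$. Each differentiation either acts on $\phi$ or replaces a linear factor by $1$, and thus multiplies this bound by $O(1/h)$. Hence the $k$-th derivative of the term is $\lesssim\beta\lambda^{k-w}$. Almost every $\tau$ lies in at most $w$ of these intervals. ∎

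Consider a phase with anchor $a$ and last accepted checkpoint $b$. For $0\le s<t$,

$$
\frac{t^k-s^k}{k\,t^{k-1}}\le t-s\le\frac{t^k-s^k}{t^{k-1}} .
$$

We have $\tau_j^k-\tau_{j-k}^k\le k\Lambda$, and (2) gives $\tau_j^k-\tau_{j-1}^k\ge1/2$. So Lemma A.4 applies with $\beta=B$ and $\lambda=2k^2\Lambda$. If $C$ is large enough, then $p_a+Z(t/S)$ obeys the control bound. It arrives at $p_b$ after time $T=S|p_b-p_a|^{1/k}$.

On arrival, the derivatives $v_j=x^{(j)}$ satisfy $|v_j|\le T^{k-j}$. The robot then follows

$$
p_b+\big(1-\phi(t/T')\big)\sum_{j=1}^{k-1}\frac{v_jt^j}{j!},\qquad 0\le t\le T'.
$$

This curve matches the arrival state and ends at rest at $p_b$. Its $k$-th derivative is $\lesssim\sum_{j<k}(T/T')^{k-j}$, so it obeys the control bound for some $T'\asymp T$. Thus the phase takes time

$$
\lesssim\Lambda^{1-w/k}\,|p_b-p_a|^{1/k}.\tag{6}
$$

By Lemma A.4, the motion up to the scheduled visit to $p_i$ depends only on $p_0,\dots,p_{i+w-1}$. Here braking at $p_b$ counts as part of the motion toward $p_{b+1}$. By induction on $i$, the time $t_i$ is no later than the scheduled visit. So the option for leg $i$ can simply continue the scheduled motion, and we obtain a $(w,1)$-scheme. The same reasoning applies to stopping at each checkpoint.

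#### A.4.2 Sum over Phases

Fix any trajectory $x$ that finishes the course. From now on, $t_i$ denotes the time at which $x$ reaches checkpoint $i$, and $T$ denotes its travel time. By (6), it suffices to prove

$$
\sum_{\text{phases}}|p_b-p_a|^{1/k}\lesssim T.\tag{7}
$$

For a closed interval $I\subseteq[0,T]$ of length $h>0$, define

$$
E_j(I)=h^j\sup_I|x^{(j)}|\quad(1\le j<k),\qquad E_k(I)=h^k .
$$

Let $A=10\sqrt d$. The *type* of $I$ is the smallest $q\in\{1,\dots,k\}$ that maximizes $A^qE_q(I)$. We first show that nothing is rejected along an interval of type one.

**Lemma A.5.** *There are constants $B\ge1$ and $c_0\in(0,1/4]$ with the following property. If $r\le c_0(n\Lambda)^{1-k}$ and $[t_a,t_b]$ has type one, then a phase anchored at $p_a$ accepts all of the checkpoints $a+1,\dots,b$.*

*Proof.* Let $h=t_b-t_a$ and $v=\dot x(t_a)$. We have $E_j\le E_1/10$ for $j\ge2$, and $h|\dot x-v|\le E_2$ on the interval. Hence $E_1\le\frac{10}9|v|h$. It follows that $v\ne0$ and

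$$
|\dot x-v|\le\tfrac19|v|,\qquad |x^{(j)}|\le\tfrac19|v|h^{1-j}\quad(2\le j\le k).
$$

In particular, $\frac89|v|h\le|x(t_b)-x(t_a)|\le n\Lambda+\frac12$, so $|v|h\le2n\Lambda$. Also, consecutive times $t_i$ in the interval are at least $1/(3|v|)$ apart.

We move the trajectory onto the centers of the balls by adding

$$
e(t)=\sum_{i=a}^b\big(p_i-x(t_i)\big)\,\psi\big(3|v|(t-t_i)\big).
$$

The terms have disjoint supports. For $1\le j\le k$,

$$
|e^{(j)}|\lesssim r|v|^j\le r(2n\Lambda)^{k-1}|v|h^{1-j}.
$$

For small enough $c_0$, this gives $|e^{(j)}|\le\frac19|v|h^{1-j}$. The curve $X(t)=(x+e)(t_a+t)-p_a$ starts at $0$ and passes through $y_1,\dots,y_{b-a}$ in order. On $[0,h]$, it satisfies

$$
|\dot X-v|\le\tfrac14|v|,\qquad |X^{(j)}|\le|v|h^{1-j}\quad(2\le j\le k).\tag{8}
$$

Both $X(t)/t$ and $\dot X(t)$ lie within $|v|/4$ of $v$, so the angle between them is less than $\pi/3$. Therefore $\frac{d}{dt}|X|\ge\frac12|\dot X|$. Integrating between checkpoints proves the first test in (2).

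For the second test, note that $s(t)=|X(t)|^{1/k}$ is strictly increasing. Let $F=X\circ s^{-1}$, so that $F(\tau_j)=y_j$. For $0<t\le h$ and $1\le j\le k$, the bounds above give

$$
|X|\asymp|v|t,\qquad \tfrac{d}{dt}|X|\asymp|X|/t,\qquad |X^{(j)}|\lesssim|X|\,t^{-j}.
$$

Fix $t$, and rescale time and space so that $t=|X(t)|=1$. At this point, the derivatives of $X$ and $s$ up to order $k$ are bounded by constants, and $\dot s$ is bounded below by a positive constant. By the chain rule and the formulas for derivatives of an inverse function, the derivatives of $F$ up to order $k$ are also bounded by constants. Undoing the scaling gives

$$
|F^{(j)}(\tau)|\lesssim\tau^{k-j}\qquad(0\le j\le k).
$$

So $F$ is a curve that starts at rest at the origin, and $\|F^{(k)}\|_\infty\le B$ for a constant $B\ge1$. By (5), the second test in (2) holds. ∎

To handle the other types, we need a fact about scalar functions. We write $\operatorname{osc}_If=\sup_If-\inf_If$.

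**Lemma A.6.** *Let $2\le\nu\le k$. Let $f:[0,T]\to\mathbb R$ have a $1$-Lipschitz $(\nu-1)$-th derivative, with $f^{(j)}(0)=0$ for $0\le j<\nu$. Consider finitely many closed intervals $I$ of positive length with disjoint interiors. Suppose that on each of them $f'$ has no zero and $\sup_I|f|\le20d\operatorname{osc}_If$. Then*

$$
\sum_I\big(\sup\nolimits_I|f|\big)^{1/\nu}\lesssim T .
$$

*Proof.* Each interval lies in a component of $\{f'\ne0\}$. Let $U_1,\dots,U_N$ be the components that contain at least one interval, and let $z_1<\dots<z_N$ be their left endpoints. These points are zeros of $f'$. Put $z_{N+1}=T$ and $z_i=0$ for $i\le0$, and let $W_i=[z_{i-\nu+2},z_{i+1}]$. Then $U_i\subseteq W_i$ and $\sum_i|W_i|\le(\nu-1)T$.

Each $W_i$ contains either the point $0$ or $\nu-1$ distinct zeros of $f'$. By the initial conditions or Rolle's theorem, each of $f',\dots,f^{(\nu-1)}$ vanishes somewhere in $W_i$. Repeated integration gives $\operatorname{osc}_{W_i}f\le|W_i|^\nu$. So every $I\subseteq U_i$ has $\sup_I|f|\le20d\,|W_i|^\nu$.

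Since $f$ is strictly monotone on $U_i$, the images $f(I)$ of these intervals have disjoint interiors. If $\sup_I|f|\in(y/2,y]$, then $f(I)\subseteq[-y,y]$ has length at least $y/(40d)$. So for each $y>0$, at most $80d$ intervals in $U_i$ are of this kind. Summing over dyadic values of $y$ gives

$$
\sum_{I\subseteq U_i}\big(\sup\nolimits_I|f|\big)^{1/\nu}\lesssim|W_i| .
$$

Summing over $i$ completes the proof. ∎

**Lemma A.7.** *For any finite family of intervals in $[0,T]$ with disjoint interiors, each of type at least two, we have $\sum_IE_1(I)^{1/k}\lesssim T$.*

*Proof.* An interval of type $k$ and length $h$ has $E_1\le A^{k-1}h^k$. So these intervals contribute $\lesssim T$.

Now let $I$ have length $h$ and type $q$, where $2\le q<k$. Let $\mu=\sup_I|x^{(q)}|$, which is positive because $E_k>0$. Since $E_{q+1}\le E_q/A$, the vector $x^{(q)}$ varies by at most $\mu/A$ on $I$. Hence some coordinate $c$ satisfies $|x_c^{(q)}|\ge\mu/(2\sqrt d)$ throughout $I$.

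Put $f=x_c^{(q-1)}$ and $\nu=k-q+1$. Using also $E_{q-1}\le AE_q$, we get

$$
\operatorname{osc}_If\ge\frac{h\mu}{2\sqrt d},\qquad \sup\nolimits_I|f|\le Ah\mu\le20d\operatorname{osc}_If .
$$

Furthermore, $E_1\le A^{q-1}h^q\mu\lesssim h^{q-1}\sup_I|f|$. Since $(q-1)+\nu=k$, it follows that

$$
E_1(I)^{1/k}\lesssim h+\big(\sup\nolimits_I|f|\big)^{1/\nu}.
$$

The lengths $h$ sum to at most $T$. For the second terms, group the intervals by the pair $(q,c)$. There are at most $kd$ groups, and Lemma A.6 applies to each because $x$ starts at rest. ∎

We can now prove (7). The last phase contributes $\lesssim T$ by (4). Any other phase, from $a$ to $b$, rejects checkpoint $b+1$. By Lemma A.5, the interval $I=[t_a,t_{b+1}]$ has type at least two. The distance traveled during $I$ is at most $E_1(I)$, so

$$
|p_b-p_a|\le\sum_{a<i\le b}\ell_i\le2E_1(I).
$$

Every phase accepts at least one checkpoint. Hence the intervals of the odd-numbered phases have disjoint interiors, and so do those of the even-numbered phases. Applying Lemma A.7 to each family gives (7), and the theorem follows. ∎

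### A.5 Proof of Theorem 4.3

We keep the phases and nodes of Section 4, which can be computed with lookahead one. For each phase, the planner computes the curve $Z$ of (3) with $w=k$. By Lemma A.4, $|Z^{(k)}|\lesssim1$.

On $[\tau_{j-1},\tau_j]$, let $u_j$ be the $L^2$-orthogonal projection of $Z^{(k)}$ onto polynomials of degree less than $k$. By rescaling to $[0,1]$ and using equivalence of norms, $\|u_j\|_\infty\lesssim1$. By Taylor's formula, the state at $\tau_j$ depends on the control in this interval only through its moments of orders $0,\dots,k-1$. The projection preserves these moments. So the curve $\bar Z$ that starts at rest at the origin and uses the controls $u_j$ also satisfies $\bar Z(\tau_j)=y_j$.

After rescaling to $[0,1]$, all the $u_j$ lie in a fixed bounded subset of a space of dimension $dk$. Let $\delta=\Lambda^{1-k}$, and fix a $\delta$-net of this subset in the supremum norm, of size $m\lesssim\delta^{-dk}$. The options for each leg are indexed by this net. The planner selects an element $\hat u_j$ within $\delta$ of $u_j$. Let $\hat Z$ be the curve that starts at rest at the origin and uses the controls $\hat u_j$.

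The residuals $y_j-\hat Z(\tau_j)$ are values of $\bar Z-\hat Z$, whose $k$-th derivative is at most $\delta$. By (5), their $k$-th divided differences are at most $\delta$. Apply Lemma A.4 to the residuals with $w=1$ and $\lambda=2k^2\Lambda$. It gives a curve $\tilde Z$ that interpolates them, with

$$
|\tilde Z^{(k)}|\lesssim\delta\Lambda^{k-1}=1 .
$$

The curve $\hat Z+\tilde Z$ starts at rest, passes through every $y_j$, and has $k$-th derivative $\lesssim1$. On $[0,\tau_j]$, it depends only on $y_1,\dots,y_j$ and $\hat u_1,\dots,\hat u_j$. The robot follows it from the anchor, slowed by a constant factor, and brakes as before. For plans other than the intended one, we truncate the control to norm one.

This defines a $(1,m)$-scheme. Under the intended plan, a phase from $a$ to $b$ takes time $\lesssim|p_b-p_a|^{1/k}$. By (7), the total time is $\lesssim\mathrm{OPT}$. ∎
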